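# Gradually Releasing Private Selections at No Asymptotic Cost in Expected Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private selection, a mechanism must return one of $k$ candidates whose score, of sensitivity one, is nearly maximal. Under pure differential privacy at a fixed level $\epsilon$, the optimal worst-case expected error is $(2+o(1))\ln k/\epsilon$ as $k\to\infty$. We construct one process $(Y_\epsilon)_{\epsilon>0}$ that attains this error at every level, while its entire history up to level $\epsilon$ is $\epsilon$-private. Thus the conjecture of Koufogiannis, Han and Pappas that privacy can be relaxed without loss holds for selection, to leading order in worst-case expected error. The convergence is slow, but a simpler process is within a factor $1.43$ of the classical bound for every $k$. The first moment is the exact threshold: for every $p>1$ and large $k$, two suitably spaced releases already lose a constant factor in $L^p$ error. The main tool is a sharp theorem on randomized scheduling of algorithms that cannot be interrupted.

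## 1 Background and Problem Motivation

Many uses of personal data end in a choice. A navigation service names the busiest intersection, a utility picks a tariff, and a learning algorithm returns a classifier. Such choices can reveal the records behind them, and differential privacy [1] limits how much they reveal. The general tool for making them privately is the exponential mechanism [2]. At privacy level $\epsilon$, it selects among $k$ candidates with expected error at most $2\ln k/\epsilon$. The leading constant cannot be improved.

The level $\epsilon$ often has to be revised after an answer has been published. An operator may start cautiously and then find the answer too poor, or a buyer may pay for a better one. Koufogiannis, Han and Pappas [3], [4] showed that such revisions are free for Laplace noise. The answers can be correlated so that each is as accurate as a single release, while together they are as private as the last. They conjectured that this phenomenon belongs to differential privacy in general.

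Their construction underlies accuracy-first privacy [5], [6]. Lossless schemes are now known for Gaussian and several other additive noises [4], [7], [8], and for randomized response [9]. Each rests on an explicit way of turning a more accurate answer into a less accurate one. Wang et al. [8] list selection with the exponential mechanism among the cases that remain open.

Two neighboring settings should be distinguished from ours. Ghazi et al. [10] choose among arbitrary private mechanisms with different budgets at about twice the budget of the winner, but they publish only the winner. Under continual observation, the data change while the level stays fixed, and selection becomes polynomially harder [11]. Here the data are fixed, the level grows, and every intermediate answer is public.

The available method for selection is to run independent copies with geometrically growing budgets and apply composition [5], [7]. This loses a factor $4$ in the error bound, or a factor $e$ when the budgets have a random offset. These constants are familiar from contract scheduling [12] and online bidding [13].

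We prove that, for worst-case expected error, the factor can be made to tend to $1$ as $k\to\infty$. The construction does not couple noises. It uses independent runs and pays for every one in full. This is affordable because a single input cannot be hard at all privacy levels: the error of the exponential mechanism, *integrated over all levels*, is at most $2\ln k$. We estimate this error curve privately, and then use a randomized schedule to turn the bound on its area into a bound at every level. We also prove that no mechanism is asymptotically lossless for any moment above the first. Mean-squared error, the criterion of [3], therefore behaves differently for selection than for Laplace noise.

## 2 Main Results

Let $(\mathcal Y,\mu)$ be a probability space of candidates. The private input is a bounded measurable score $q:\mathcal Y\to\mathbb R$. Define the error of a candidate and the complexity of the input by

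$$\Delta_q(y)=\sup q-q(y),\qquad H(q)=\ln\frac1{\mu\{\Delta_q=0\}}\in[0,\infty].$$

For the uniform measure on $k$ candidates, $H(q)\le\ln k$. As in [3], we use the metric form of privacy [14]. A mechanism $Q$ is *$\epsilon$-private* if

$$\mathbb P(Qq\in E)\le e^{\epsilon\|q-q'\|_\infty}\,\mathbb P(Qq'\in E)$$

for all scores $q,q'$ and events $E$. When the scores are computed from a database with sensitivity one, this implies $\epsilon$-differential privacy.

The exponential mechanism $\mathcal E_\lambda$ draws $y$ with $\mu$-density proportional to $e^{-\lambda\Delta_q(y)/2}$. It is $\lambda$-private [2], and its expected error is at most $2H(q)/\lambda$. We seek a process $(Y_\epsilon)_{\epsilon>0}$ with two properties:

- For every $\epsilon$, the history $(Y_\sigma)_{\sigma\le\epsilon}$ is $\epsilon$-private. We call such a process a *gradual release*.
- Each $Y_\epsilon$ has the accuracy guarantee of a single $\epsilon$-private release.

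The levels need not be known in advance. Any group of recipients is covered by the largest level that one of them holds.

The first result recovers the guarantee of the exponential mechanism at all levels at once, up to an arbitrarily small relative loss and an additive term of order $1/\epsilon$.

**Theorem 1.** *For every $(\mathcal Y,\mu)$ and every integer $K\ge4$, there is a gradual release such that, for all $q$ and all $\epsilon>0$,*

$$\mathbb E\,\Delta_q(Y_\epsilon)\le\frac{2(1+6/K)\,H(q)+e^{8K}}{\epsilon}.\tag{1}$$

*Its law depends on $q$ only through $\Delta_q$.*

The theorem also covers continuous ranges, where the maximizers may have measure zero. Fix $\alpha\ge0$ and apply it to $\min\{q,\sup q-\alpha\}$, which is a $1$-Lipschitz function of $q$. The expected error is then at most $\alpha$ plus the right side of (1), with $H(q)$ replaced by $\ln(1/\mu\{\Delta_q\le\alpha\})$.

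Wherever the bound for the exponential mechanism is asymptotically optimal, Theorem 1 gives an asymptotically lossless gradual release.

**Corollary 2.** *Let $k\to\infty$.*

*(a) For selection among $k$ candidates, there is a gradual release with*

$$\mathbb E\,\Delta_q(Y_\epsilon)\le\Big(1+O\Big(\frac1{\ln\ln k}\Big)\Big)\frac{2\ln k}{\epsilon}$$

*uniformly in $q$ and $\epsilon$. Every single $\epsilon$-private release has worst-case expected error at least $(1-o(1))\,2\ln k/\epsilon$.*

*(b) Consider ordinary differential privacy under addition or removal of a record, and one of the following tasks:*

- *the most frequent of $k$ items, where $q(y)$ counts the records equal to $y$;*
- *the median in $\{1,\dots,k\}$, where $-q(y)$ is the larger of the numbers of records strictly below and strictly above $y$;*
- *empirical risk minimization over $k$ classifiers, where $-q(y)$ counts mistakes.*

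*There is a gradual release with expected error at most $(1+o(1))\ln k/\epsilon$ at every level. For each fixed $\epsilon$, this is the optimal worst-case error of a single release (in the third task, for the worst class of $k$ classifiers).*

These statements match optimal worst-case errors to leading order. They do not say that $Y_\epsilon$ has the law of $\mathcal E_\epsilon$, or its error on every input. For moderate $k$, the better bound is Proposition 5 below, which gives $1.43\cdot2H(q)/\epsilon$ with no additive term.

The second result determines the moments for which lossless release is possible. For $p>0$, write

$$\mathrm{err}_p(Y)=\sup_q\big(\mathbb E\,\Delta_q(Y)^p\big)^{1/p}.$$

Let $\mathrm{opt}_p(k,\epsilon)$ be its infimum over $\epsilon$-private mechanisms on $k$ candidates.

**Theorem 3.** *(a) For $0<p\le1$, the gradual release of Corollary 2(a) satisfies $\mathrm{err}_p(Y_\epsilon)\le(1+o(1))\,\mathrm{opt}_p(k,\epsilon)$ as $k\to\infty$, uniformly in $\epsilon$.*

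*(b) For every $p>1$, there are $a>0$ and $c>1$ such that the following holds for all large $k$. Let $\epsilon_2=(1+a)\epsilon_1>0$. If $Y_1$ is $\epsilon_1$-private and $(Y_1,Y_2)$ is $\epsilon_2$-private, then $\mathrm{err}_p(Y_i)\ge c\cdot\mathrm{opt}_p(k,\epsilon_i)$ for some $i\in\{1,2\}$.*

Theorem 1 rests on a statement that does not involve privacy. A *profile* is a sequence $x_0\ge x_1\ge\dots\ge0$ with finitely many nonzero terms. Its *area* is $A=\sum_a x_a$. Think of $x_a$ as the error of a run that takes time $a$ and yields nothing until it ends.

A *schedule* is a finite sequence of nonnegative integers $a_1,a_2,\dots$, called *bids*. Bid $j$ is complete at time $a_1+\dots+a_j$. The error at time $t$ is

$$G(t)=\min\big(\{x_0\}\cup\{x_{a_j}:a_1+\dots+a_j\le t\}\big).$$

This is the model of contract algorithms with a known performance profile [12], [15].

**Theorem 4.** *Every profile of area $A$ has a random schedule with $\mathbb E\,G(t)\le A/t$ for all $t>0$.*

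The constant is optimal even when $t$ is known in advance. Indeed, if $x_a=1$ for $a<m$ and $x_a=0$ afterwards, then $A=m$ and $G(t)=1$ for all $t<m$.

## 3 Scheduling with a Known Error Profile

This section proves Theorem 4. We show by induction on $n\ge0$ that every profile has a random schedule with

$$\mathbb E\,G(t)\le A/t+2^{-n}x_0\qquad\text{for all }t>0.\tag{2}$$

This suffices. We may cap all bids at the first zero of the profile, and then delete any bid that does not exceed all earlier ones. Neither change increases $G$. Only finitely many schedules remain, so a subsequence of the distributions converges, and its limit satisfies the theorem.

For $n=0$, or if $A=0$, the empty schedule satisfies (2). Assume (2) for $n$ and all profiles, and fix a profile with $A>0$.

### 3.1 Halving the error

For $v\ge0$, let $\ell(v)=\min\{a:x_a\le v\}$ be the cheapest bid that reaches error $v$. This is a nonincreasing, right-continuous step function. It vanishes for $v\ge x_0$, and $\int_0^\infty\ell=A$.

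For $v>0$, the *ladder to $v$* consists of the nonzero bids among $\dots,\ell(4v),\ell(2v),\ell(v)$, in this order. It ends, with error at most $v$, at time

$$T(v)=\sum_{j\ge0}\ell(2^jv).$$

Any $t\in(0,T(v))$ lies in $[T(2v'),T(v'))$ for some $v'=2^jv$, and then $G(t)\le2v'$. Hence the ladder has the following property:

$$\text{if }v'T(v')\le A/2\text{ for all }v'\ge v,\text{ then }G(t)\le A/t\text{ for }0<t<T(v).\tag{3}$$

Suppose that $vT(v)\le A/2$ for all $v>0$. Take the ladder to a level below every positive $x_a$. It ends with error zero, so (3) completes the induction step.

Otherwise let $w=\sup\{v:vT(v)>A/2\}\in(0,x_0]$. Measure errors in units of $w$ and times in units of $A/w$. Inequality (2) is invariant under this change, and now $w=A=1\le x_0$. Right-continuity and monotonicity of $T$ give

$$vT(v)\le\tfrac12\quad(v\ge1),\qquad T(v)>\tfrac12\quad(0<v<1).\tag{4}$$

### 3.2 Crossing the critical level

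We pass below level $1$ by a jump from $u+1$ to $u$, where $u\in[0,1]$ is random. The ladder to $v+1$ followed by the bid $\ell(v)$ takes time

$$f(v)=T(v+1)+\ell(v),\qquad0\le v\le1.$$

The function $f$ is nonincreasing and right-continuous, and it takes finitely many values. Also $f(1)=T(1)\le\frac12$. For $v<1$, put $v'=(v+1)/2\in(v,1)$. By (4),

$$f(v)\ge T(2v')+\ell(v')=T(v')>\tfrac12.\tag{5}$$

Moreover,

$$\int_0^1f=\int_0^1\ell+\sum_{j\ge0}2^{-j}\int_{2^j}^{2^{j+1}}\ell\le1.\tag{6}$$

For $U\in[0,\frac12]$ and $s>0$, let

$$\pi_U(s)=\min\{1,\,(1+U-1/s)_+\}.$$

This is the distribution function of the density $s^{-2}$ on $[1/(1+U),1/U]$, where $1/0=\infty$.

The function $U\mapsto\int_0^1\pi_U(f(v))\,dv$ is continuous and nonnegative. Since $s+1/s\ge2$, we have $\pi_{1/2}(s)\le s-\frac12$ for $s\ge\frac12$. By (5) and (6), the value of the function at $U=\frac12$ is therefore at most $\frac12$. The intermediate value theorem gives $U\in[0,\frac12]$ with

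$$\int_0^1\pi_U(f(v))\,dv=U.\tag{7}$$

Fix this $U$ and write $\pi=\pi_U$. Draw $S$ with distribution function $\pi$, and set

$$u=\min\{v\in[0,1]:f(v)\le S\}.$$

The minimum exists because $S\ge\frac23>f(1)$ and $f$ is right-continuous. It takes finitely many values. We have $u>v$ exactly when $S<f(v)$, so (7) says that $\mathbb Eu=U$.

The schedule has three parts:

1. The ladder to $u+1$. It ends by time $T(1)\le\frac12$.
2. The bid $\ell(u)$. It is complete at time $f(u)\le S$.
3. A schedule satisfying (2) for the profile $\min\{x_a,u\}$, drawn with fresh randomness. This profile has area $A(u)=\int_0^u\ell$.

### 3.3 The error at each time

*Case $t\le\frac12$.* While the ladder is running, (3) and (4) give $G(t)\le1/t$. After it ends, $G(t)\le u+1\le2\le1/t$.

*Case $\frac12\le t\le1/U$.* Here $G(t)\le u+\mathbf 1\{S>t\}$. Therefore

$$\mathbb E\,G(t)\le U+1-\pi(t)\le1/t.$$

*Case $t>1/U$.* This case occurs only if $U>0$, and then $t>S$. Parts 2 and 3 of the schedule give, respectively,

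$$\mathbb E[G(t)\mid S]\le u,\qquad\mathbb E[G(t)\mid S]\le\frac{A(u)}{t-S}+2^{-n}u.$$

Multiply the first inequality by $S$ and the second by $t-S$, add them, and take expectations:

$$t\,\mathbb E\,G(t)\le\mathbb E[Su+A(u)]+t\,2^{-n}U.$$

Since $U\le\frac12\le x_0/2$, it remains to prove

$$\mathbb E[Su+A(u)]\le1.\tag{8}$$

Define $\psi(s)=\mathbb E[S\,\mathbf 1\{S<s\}]+s\pi(s)$. By Fubini's theorem and $\ell\le f$,

$$\mathbb E[Su+A(u)]=\int_0^1\mathbb E\big[(S+\ell(v))\mathbf 1\{S<f(v)\}\big]\,dv\le\int_0^1\psi(f(v))\,dv.$$

Put $\kappa=1+U\le\frac32$. We claim that

$$\psi(s)+\pi(s)\le\kappa(2s-1)\qquad\text{for }s\ge\tfrac12.\tag{9}$$

For $s\le1/\kappa$, the left side is zero. For $1/\kappa\le s\le1/U$, put $z=\kappa s\ge1$. Then $\psi(s)=\ln z+z-1$ and $\pi(s)=\kappa-\kappa/z$, so (9) becomes

$$\ln z\le z+1-\kappa(2-1/z).$$

The right side is at least $z-2+3/(2z)$. The left side is at most $z/2+\ln2-1$, by concavity. The inequality follows from

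$$\frac z2+\frac3{2z}\ge\sqrt3>1+\ln2.$$

For $s\ge1/U$, the left side of (9) has slope $1$ and the right side has slope $2\kappa$. This proves (9).

By (5), we may substitute $s=f(v)$ in (9) for $v<1$. Integrating and using (6) and (7) gives

$$\int_0^1\psi(f(v))\,dv\le\kappa\Big(2\int_0^1f-1\Big)-U\le\kappa-U=1.$$

This proves (8), completes the induction, and establishes Theorem 4. ∎

## 4 Gradual Release for Selection

### 4.1 The area under the error curve

Let

$$\Phi_q(\lambda)=-2\ln\int e^{-\lambda\Delta_q/2}\,d\mu.$$

This function is concave and nondecreasing. It satisfies $\Phi_q(0)=0$ and $\Phi_q\le2H(q)$. Its derivative $\Phi_q'(\lambda)$ is the expected error of $\mathcal E_\lambda$. The error curve is therefore nonincreasing, and its area is at most $2H(q)$. This is the standard identity of thermodynamic integration [16]. It already improves on the factor $e$.

**Proposition 5.** *There is a gradual release with $\mathbb E\,\Delta_q(Y_\epsilon)\le1.43\cdot2H(q)/\epsilon$ for all $q$ and $\epsilon$.*

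*Proof.* Draw $\theta$ uniformly from $[0,1)$. For each $i\in\mathbb Z$, when the level reaches $5^{i+\theta}$, publish an independent draw from $\mathcal E_\lambda$ with $\lambda=\frac45\,5^{i+\theta}$. The parameters used up to level $\epsilon$ sum to at most $\epsilon$, so this is a gradual release. Composition extends to countably many draws by the monotone class theorem.

At level $\epsilon$, the latest parameter is $\Lambda=\lambda_05^V$, where $\lambda_0=4\epsilon/25$ and $V$ is uniform on $[0,1]$. Since $\ln z\le z/e$, we have $\mathbb P(\Lambda<s)\le s/b$ with $b=e\lambda_0\ln5>\epsilon/1.43$. Thus $\Lambda$ stochastically dominates the uniform distribution on $[0,b]$. It follows that $\mathbb E\,\Phi_q'(\Lambda)\le\Phi_q(b)/b\le2H(q)/b$. ∎

### 4.2 A bounded range of privacy levels

To apply Theorem 4, we first learn the error curve. Fix $\delta>0$ and integers $K\ge1$ and $N\ge K+2$. For $1\le a\le N$, put

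$$s_a=\frac{\Phi_q(a\delta)-\Phi_q((a-1)\delta)}{\delta}.$$

By concavity,

$$s_1\ge\dots\ge s_N\ge0,\qquad\Phi_q'(a\delta)\le s_a,\qquad\sum_{a=1}^Ns_a\le\frac{2H(q)}\delta.\tag{10}$$

Since $\|\Delta_q-\Delta_{q'}\|_\infty\le2\|q-q'\|_\infty$, we have $|\Phi_q(\lambda)-\Phi_{q'}(\lambda)|\le2\lambda\|q-q'\|_\infty$. The vector $(s_a)$ therefore changes in $\ell_1$-norm by at most

$$\sum_{a=1}^N2(2a-1)\,\|q-q'\|_\infty=2N^2\|q-q'\|_\infty.$$

A *block* is the following procedure, run as its budget $\sigma$ grows from $0$ to at most $N\delta$.

1. At budget $\delta$, compute $\hat s_a=s_a+\xi_a$, where the $\xi_a$ are independent Laplace variables of scale $2N^2/\delta$.
2. Define the profile
$$x_a=\min_{1\le b\le\max(a,K)}(\hat s_b)_+\quad(0\le a\le N),\qquad x_a=0\quad(a>N).$$
Draw a schedule $a_1,a_2,\dots$ for it according to Theorem 4.
3. At budget $(K+1)\delta$, draw from $\mathcal E_{K\delta}$.
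4. At budget $(K+1+a_1+\dots+a_j)\delta$, draw afresh from $\mathcal E_{a_j\delta}$.

The current answer $Z_\sigma$ is the first draw made with the largest parameter used so far.

Only times $t\le N$ matter in step 2, and $G$ is constant between consecutive integers. The required distribution on schedules is thus a solution of a finite linear system, of size depending only on $N$. Choosing the solution of least Euclidean norm makes it a measurable function of the profile.

**Lemma 6.** *The history of a block up to budget $\sigma\le N\delta$ is $\sigma$-private. For $(K+1)\delta<\sigma\le N\delta$,*

$$\mathbb E\,\Delta_q(Z_\sigma)\le\frac{B}{\sigma-(K+1)\delta},\qquad B=2\Big(1+\frac1K\Big)H(q)+4N^4.$$

*Proof.* Step 1 is $\delta$-private by the Laplace mechanism [1], and step 2 is post-processing. Given their results, the draws made up to budget $\sigma$ are independent. Their parameters are then fixed and sum to at most $\sigma-\delta$. Composition gives the privacy claim.

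Let $\Xi=\sum_a|\xi_a|$, so that $\mathbb E\,\Xi=2N^3/\delta$. Because $(s_a)$ is nonnegative and nonincreasing,

$$|x_a-s_{\max(a,K)}|\le\Xi\qquad(0\le a\le N).\tag{11}$$

Using $Ks_K\le s_1+\dots+s_K$ and (10), we bound the area of the profile by

$$A\le Ks_K+\sum_{a=K}^Ns_a+(N+1)\Xi\le\Big(1+\frac1K\Big)\frac{2H(q)}\delta+(N+1)\Xi.$$

Put $t=\sigma/\delta-K-1\le N-1$. Let $a\le t$ be the largest bid complete at time $t$, with $a=0$ if there is none. Given the noise and the schedule, $Z_\sigma$ is a draw from $\mathcal E_{\max(a,K)\delta}$. By (10) and (11), its conditional expected error is at most $x_a+\Xi=G(t)+\Xi$. Theorem 4 now gives

$$\mathbb E\,\Delta_q(Z_\sigma)\le\frac{\mathbb E[A+t\,\Xi]}t\le\frac{2(1+1/K)H(q)+2N\delta\,\mathbb E\,\Xi}{t\delta}=\frac B{t\delta}.\qquad∎$$

For $k$ candidates and levels in a range $[\epsilon_0,\rho\epsilon_0]$ with $\rho$ fixed, one block suffices. Take $K=\lceil(\ln k)^{1/9}\rceil$, $\delta=\epsilon_0/K^2$ and $N=\lceil\rho K^2\rceil$. Lemma 6 then gives expected error at most $(2\ln k+O_\rho((\ln k)^{8/9}))/\epsilon$ throughout the range.

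### 4.3 All privacy levels

*Proof of Theorem 1.* Set $R=3^K$ and $N=(K+1)R$. Draw $\theta$ uniformly from $[0,1)$, and put $t_i=R^{i+\theta}$ for $i\in\mathbb Z$. While the level $\epsilon$ moves from $t_i$ to $t_{i+1}$, run an independent block, numbered $i$, with $\delta_i=t_i/(K+1)$ and budget $\sigma=\epsilon-t_i$. This budget stays below $N\delta_i=t_{i+1}$.

For $t_i\le\epsilon<3t_i$, let $Y_\epsilon$ be the final answer of block $i-1$. For $3t_i\le\epsilon<t_{i+1}$, let it be the current answer of block $i$.

The blocks before block $i$ use a total budget of $\sum_{j<i}(t_{j+1}-t_j)=t_i$. By Lemma 6 and composition, the history up to $\epsilon$ is $\epsilon$-private. Every step depends on $q$ only through $\Delta_q$.

Fix $\epsilon$, and let $z=\epsilon/t_i$ for the index with $t_i\le\epsilon<t_{i+1}$. The variable $z$ has density $1/(z\ln R)$ on $[1,R)$. Given $\theta$, Lemma 6 bounds the expected error by

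$$\frac B{t_i-2t_{i-1}}\le\frac{2B}{t_i}\quad\text{if }z<3,\qquad\qquad\frac B{\epsilon-2t_i}\quad\text{if }z\ge3.$$

Averaging over $\theta$,

$$\epsilon\,\mathbb E\,\Delta_q(Y_\epsilon)\le\frac B{\ln R}\Big(\int_1^32\,dz+\int_3^R\frac{dz}{z-2}\Big)\le B\Big(1+\frac4K\Big).$$

For $K\ge4$, we have $(1+4/K)(1+1/K)\le1+6/K$. Since $N\le6^K$, we also have $4N^4(1+4/K)\le8\cdot6^{4K}\le e^{8K}$. This proves (1). ∎

## 5 Optimality and Higher Moments

### 5.1 A single release

We record the one-shot benchmark. It follows from the standard tail bound [2] and a standard packing argument [17].

**Lemma 7.** *For each $p>0$, $\mathrm{opt}_p(k,\epsilon)=(1+o(1))\,2\ln k/\epsilon$ as $k\to\infty$, uniformly in $\epsilon$.*

*Proof.* With uniform $\mu$, the error of $\mathcal E_\epsilon$ exceeds $2(\ln k+s)/\epsilon$ with probability at most $e^{-s}$. This gives the upper bound.

For the lower bound, take any $\epsilon$-private mechanism. On input $q=0$, some candidate $y$ has probability at most $1/k$. Put $h=2(\ln k-\ln\ln k)/\epsilon$, and let $q'$ equal $h/2$ at $y$ and $-h/2$ elsewhere. On input $q'$, the probability of $y$ is at most $e^{\epsilon h/2}/k=1/\ln k$. Every other candidate has error $h$. ∎

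*Proof of Corollary 2 and Theorem 3(a).* Apply Theorem 1 with uniform $\mu$ and $K=\lfloor\frac19\ln\ln k\rfloor$, so that $e^{8K}\le(\ln k)^{8/9}$. Together with Lemma 7, this proves Corollary 2(a). Theorem 3(a) follows from Lemma 7 and the inequality $\mathrm{err}_p\le\mathrm{err}_1$ for $p\le1$.

In each task of Corollary 2(b), adding a record changes all scores by amounts in a common interval of length one. Neighboring scores are therefore at distance at most $\frac12$ after a constant shift, and such a shift does not affect $\Delta_q$. Publishing $Y_{2\epsilon}$ at level $\epsilon$ gives the upper bound.

For the lower bound, choose a candidate $y$ that has probability at most $1/k$ on the empty database. Add $h=\lfloor(\ln k-\ln\ln k)/\epsilon\rfloor$ records equal to $y$. In the third task, take the classifiers to be the indicators of $k$ points, and label the added records $1$. Every candidate other than $y$ now has error $h$. By group privacy, $y$ has probability at most $1/\ln k$. ∎

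### 5.2 Two releases

The hard input offers a small, cheap improvement at the first level. A mechanism that takes it cannot afford the large improvement at the second level.

*Proof of Theorem 3(b).* Choose an integer $n$ with $p(1-1/n)>1$. A first-order expansion shows that some $a\in(0,1)$ satisfies

$$\Big(\frac{1+a/n}{1+a}\Big)^p<1-a.\tag{12}$$

Rescale the scores so that $\epsilon_1=1$ and $\epsilon_2=1+a$. We may assume that the joint mechanism is equivariant under permutations of the candidates. Indeed, applying a uniformly random permutation to the input and undoing it on both outputs preserves privacy and does not increase either worst-case error.

Put $\Gamma=\ln k$, and define $h$ by

$$e^{(n+a)h/2}=\frac k{(n+2)(2\Gamma)^{n+1}}.$$

Then $(n+a)h=(2+o(1))\ln k$. Divide the candidates into layers $L_0,\dots,L_{n+1}$, and let $q=-jh$ on $L_j$. The layer sizes are

$$k_0=1,\qquad k_{j+1}=\lceil\Gamma e^{h/2}k_j\rceil\quad(0\le j<n),$$

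and $L_{n+1}$ contains all remaining candidates. For large $k$, each of $k_0,\dots,k_n$ and $\Gamma e^{ah/2}k_n$ is at most $k/(n+2)$. Hence $k_{n+1}\ge\Gamma e^{ah/2}k_n$.

Fix $j<n$ and $z\in L_j$. Form $q'$ by lowering the score of $z$ by $h/2$ and raising every other score by $h/2$. Under $q'$, the candidate $z$ ties with all of $L_{j+1}$. Equivariance gives $\mathbb P_{q'}(Y_1=z)\le1/k_{j+1}$. Applying privacy and summing over $z$,

$$\mathbb P_q(Y_1\in L_j)\le e^{h/2}\frac{k_j}{k_{j+1}}\le\frac1\Gamma.\tag{13}$$

Next fix $y\in L_n$ and $z\in L_j$. Form $q'$ by lowering both their scores by $h/2$ and raising every other score by $h/2$. Now $y$ and $z$ lie in different classes of tied candidates, of sizes at least $k_{n+1}$ and $k_{j+1}$. This includes the case $j+1=n$, where $z$ takes the place of $y$. The output pair $(y,z)$ therefore has probability at most $1/(k_{n+1}k_{j+1})$ under $q'$. Joint privacy gives

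$$\mathbb P_q(Y_1\in L_n,\ Y_2\in L_j)\le e^{(1+a)h/2}\frac{k_nk_j}{k_{n+1}k_{j+1}}\le\frac1{\Gamma^2}.\tag{14}$$

Let $\omega=\mathbb P_q(Y_1\in L_n)$. By (13) and (14),

$$\mathbb E\,\Delta_q(Y_1)^p\ge h^p\big(\omega n^p+(1-\omega)(n+1)^p-o(1)\big),\qquad\mathbb E\,\Delta_q(Y_2)^p\ge h^p\big(\omega n^p-o(1)\big).$$

By Lemma 7, the larger of the two ratios $(\mathrm{err}_p(Y_i)/\mathrm{opt}_p(k,\epsilon_i))^p$ is at least $m-o(1)$, where

$$m=\min_{0\le\omega\le1}\ \frac{\max\{\omega n^p+(1-\omega)(n+1)^p,\ \ \omega n^p(1+a)^p\}}{(n+a)^p}.$$

If $\omega<1-a$, convexity shows that the first term in the maximum is at least $(n+1-\omega)^p>(n+a)^p$. If $\omega\ge1-a$, the second term exceeds $(n+a)^p$ by (12). Compactness gives $m>1$, and any $c\in(1,m^{1/p})$ proves the theorem. ∎

For mean-squared error, the choice $n=4$ and $a=\frac14$ gives $m>1.017$. We have not determined the optimal factor for $p>1$, nor the optimal lower-order term for $p=1$.
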